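# Variance–Mean Power Laws in the Mean-Field Theory of Balanced Networks at High Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the variance of a spike count depends on its mean in the stationary mean-field theory of a balanced network, with self-consistent rates and autocorrelations. The neurons are leaky integrate-and-fire units with a common threshold, instantaneous current synapses and no refractory period. For high input rates, large mean counts $n$ and counting windows of bounded length, we determine the variance up to constant factors. We prove that there is a solution whose variance is of order $n$, $n^{4/3}$ or $n^2$, according as an explicit gain parameter is below, equal to or above 1, and we find the crossover between these laws. If excitatory and inhibitory neurons receive statistically identical input, every solution behaves in this way. In general, any other solution has variance of order $n^2$.

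## 1 Introduction

When a stimulus is presented repeatedly, the variance of a cortical neuron's spike count is often well described by a power of its mean. In monkey visual cortex, Gershon *et al* [2] found exponents of about 1.2 to 1.4. Simple explanations give integers: Poisson firing gives 1, and a gain that changes between trials gives 2 at large counts.

Balanced networks [3, 4] generate variability through their own dynamics. Lerchner *et al* [1] formulated a mean-field theory of such a network in which the rates, their spread across neurons and the spike-train autocorrelations are all self-consistent. Their numerical solutions showed an approximate power law, for which they had no derivation. Koyama and Kobayashi [5] obtained power laws for a single neuron with prescribed input, and suggested looking for them in a self-consistent network.

Later treatments of the self-consistent problem have been numerical or approximate [6, 7, 8]. Ostojic [9] reported a change of regime at strong coupling. Wieland *et al* [10] found that the long-time Fano factor of perfect integrators jumps from zero to infinity at a critical coupling, and that leak and refractoriness smooth this jump. Closest to our work is that of Kadmon and Sompolinsky [11]. They located the onset of chaos in threshold-linear rate networks, as did Harish and Hansel [12], and the gain $\Lambda$ used below is their stability parameter. For Poisson neurons with rate $r$ and a long synaptic time $\tau_s$, a scaling argument in [11] predicts a normalized input variance of order $(r\tau_s)^{-4/5}$ at the transition.

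In this paper we ask which exponents the equations of [1] can produce at high rates, and in particular whether they can produce one that is not an integer. We show that the possible exponents are 1, 4/3 and 2. The value 4/3 occurs at $\Lambda=1$, where the normalized input variance is of order $r^{-2/3}$. The same law describes the dependence on the counting window, as long as the window is bounded and contains many spikes. We start from the mean-field equations with a common threshold, and make no white-noise, renewal or rate approximation.

## 2 Model and Methods

The network of [1] has an excitatory population ($a=1$) and an inhibitory one ($a=2$), driven by a Poisson population ($b=0$) of rate $r$. A neuron receives on average $K_b$ synapses from population $b$, with connection probability $p_b$ and strength $J_sJ_{ab}/\sqrt{K_b}$. The membrane time constant and the threshold are 1, and the reset level is 0.

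For large $K_b$, balance fixes the mean rates at $\rho_ar$, where $\rho_a$ depends on neither $r$ nor $J_s$. The synapses enter the fluctuations through
$$k_{a0}=J_s^2J_{a0}^2,\qquad k_{ab}=J_s^2J_{ab}^2(1-p_b)\quad(b=1,2).$$
We assume that these numbers and the $\rho_a$ lie in a fixed interval $[1/\kappa,\kappa]$. We call the network *symmetric* if $k_{1b}=k_{2b}=:k_b$ for $b=0,1,2$ and $\rho_1=\rho_2=:\rho$. This holds when both populations receive statistically identical input, as in [9].

### Mean field theory: stationary states

A neuron is labeled by its static drive relative to threshold, $m=\mu_a+\beta_ax$, with $x$ standard normal. Brackets, Var and Cov refer to trials at fixed $m$. A bar denotes the average over $m$. The membrane potential is
$$u(t)=1+m+Y(t)-Z(t),\qquad Z(t)=\sum_{t_j\le t}e^{-(t-t_j)} .\tag{1}$$
Here $Y=Y_a$ is the membrane-filtered input noise, a continuous, centered, stationary Gaussian process independent of $m$. The spike times $t_j$ are the times at which $u$ reaches 1. The neuron's rate is $f_a(m)=\langle Z\rangle$.

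The self-consistency conditions of [1] are
$$\overline{f_a}=\rho_ar,\qquad \beta_a^2=k_{a0}r^2+\sum_{b=1}^2k_{ab}\overline{f_b^2},\tag{2}$$
$$\langle Y_a(t)Y_a(0)\rangle=\tfrac12k_{a0}r\,e^{-|t|}+\sum_{b=1}^2k_{ab}\,\overline{\operatorname{Cov}(Z_b(t),Z_b(0))}.\tag{3}$$
Equation (3) is their condition on the current autocorrelation, passed through the membrane filter.

A *solution* consists of $\mu_a$, $\beta_a$ and jointly stationary inputs and spike trains satisfying (1)–(3). We do not require that correlations decay or that the input determine the spike train. Statements about all solutions therefore cover the stationary states of [1] with a common threshold. Our existence statement refers to this wider class.

The count in $(0,t]$ is $N(t)=\mathcal I_tZ$, where $\mathcal I_tZ=Z(t)-Z(0)+\int_0^tZ$. We want to find
$$V_a(t)=\overline{\operatorname{Var}N(t)}$$
as a function of $n=rt$. The mean count is $\rho_an$. We describe the input by $\sigma_a^2=\langle Y_a^2\rangle$, $d_a(t)^2=\langle(Y_a(t)-Y_a(0))^2\rangle$ and $v_a(t)=\operatorname{Var}\mathcal I_tY_a$. By (3) and stationarity,
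$$v_a(t)=k_{a0}n+\sum_bk_{ab}V_b(t),\qquad v_a(t)\le d_a(t)^2+t^2\sigma_a^2 .\tag{4}$$

### The gain

Replace $f_a(m)$ in (2) by $m_+=\max(m,0)$. We call the result the static equations.

**Lemma 1.** *The static equations have a unique solution $m_a^*=\mu_a^*+\beta_a^*x$.*

*Proof.* By scaling, take $r=1$. Put $g_j(z)=\overline{(x+z)_+^j}$. Given $\beta$, the rate condition $\beta g_1(z)=\rho_a$ determines $z=\mu/\beta$, and hence $q_a=\overline{m_+^2}=\beta^2g_2(z)$. Differentiation gives $dq_a/d(\beta^2)=g_2-g_1^2/g_1'$, which lies in $[0,g_2]$ by Cauchy–Schwarz. Thus $0\le d\log q_a/d\log\beta^2\le1$.

Since $k_{a0}>0$, the map $(\log\beta_a^2)\mapsto(\log(k_{a0}+\sum_bk_{ab}q_b))$ is a strict contraction in the maximum norm on every bounded box. Large boxes are invariant because $q_a/\beta^2\to0$ as $\beta\to\infty$. ∎

Let $P_a=\Pr(m_a^*>0)$, which does not depend on $r$. The *gain* $\Lambda$ is the largest eigenvalue of the matrix $(k_{ab}P_b)$. We put $\gamma=1-\Lambda$ and $\gamma_-=\max(-\gamma,0)$.

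The gain passes through 1 as $J_s$ varies. Indeed, it is continuous and vanishes as $J_s\to0$. As $J_s\to\infty$ we have $z_b\to-\infty$, so $q_b\to\infty$ and $q_b=o(P_b\beta_b^{*2})$. Hence $\beta_a^{*2}=o(\sum_bk_{ab}P_b\beta_b^{*2})$, which forces $\Lambda\to\infty$.

In a symmetric network, $\Lambda=kP$ with $k=k_1+k_2$. Gaussian integration by parts in the static equations gives
$$\gamma\beta^{*2}=k_0r^2+k\mu^*\rho r .\tag{5}$$
Now $\mu^*/r=\rho z/g_1(z)$ increases with $z$. Also $z$ decreases with $J_s$, since $1=k_0g_1^2/\rho^2+kg_2$. So there is exactly one critical strength, given by
$$z/g_1(z)=-k_0/(k\rho^2),\qquad k=1/\Pr(x<z).$$

### Conventions

Fix a longest window $T\ge1$. Positive constants $c,C$ depend only on $\kappa$ and $T$, and $\asymp$ means equality up to such constants. The rate $r$ is large, and statements about $m$ hold for almost every $m$.

We use Gaussian concentration, Dudley's entropy bound and the Sudakov–Fernique inequality [13]. The last states that, of two Gaussian processes with the same mean function, the one with larger mean-square increments has the larger expected maximum. In particular, if a centered Gaussian process on $[0,t]$ has mean-square increments at most $L^2|s-s'|/t$, its oscillation has $L^4$ norm at most $CL$.

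### The single neuron

We compare $Z$ with the discounted maximum
$$M(t)=\max_{0\le s\le\infty}e^{-s}\,[m+Y(t-s)],$$
where the term $s=\infty$ is zero. Let $D$ be the maximizing $s$ at $t=0$. Put $\phi(m)=\langle M\rangle$, $\chi=\phi'$ and $h=\phi(0)$. We write $\Delta M=M(t)-M(0)$, and similarly for other processes.

**Lemma 2.**

*(a) $M\le Z\le M+1$.*

*(b) $D$ is almost surely unique and nonincreasing in $m$, $\phi$ is convex, and $\chi=\langle e^{-D}\rangle$. Moreover, $0\le\phi-m_+\le h$ and*
$$\int_{-\infty}^0\chi\,dm=\int_0^\infty(1-\chi)\,dm=h\ge\sigma/\sqrt{2\pi}.$$

*(c) Suppose $\sigma\le H$ and $d(t)^2\le H^2t$ for all $t>0$. Then $\phi-m_+\le H^2/|m|$, $h\le C\sqrt{\sigma H}$ and $\|M\|_4\le m_++CH$.*

*(d) $\operatorname{Var}M\le\frac12(\chi+\chi^2)\sigma^2$ and $\langle(\Delta M)^2\rangle\le\chi\,d(t)^2$.*

*(e) If $\xi$ is jointly Gaussian with $Y$ and $K(s)=\operatorname{Cov}(Y(s),\xi)$, then $\operatorname{Cov}(M(t),\xi)=\langle e^{-D}K(t-D)\rangle$.*

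*Proof.* (a) We have $Z\ge m+Y$, and $e^tZ(t)$ is nondecreasing, so $Z\ge M$. If $t'$ is the last spike up to time $t$, then $Z(t)=e^{t'-t}[1+m+Y(t')]\le M(t)+1$.

(b) Set $\Gamma(w)=wY(\log w)$ and $\Gamma(0)=0$. This process is continuous on $[0,1]$, and $M(0)=\max_w[mw+\Gamma(w)]$. Thus $M(0)$ is convex in $m$, and wherever it is differentiable the maximizer is unique and equals the derivative. We have $M(0)\downarrow0$ as $m\to-\infty$ and $M(0)-m-Y(0)\downarrow0$ as $m\to\infty$. This gives both integrals and the bounds on $\phi$. The bound on $h$ follows from $M\ge(m+Y)_+$.

(c) For $w>w'$,
$$\langle(\Gamma(w)-\Gamma(w'))^2\rangle=\sigma^2(w-w')^2+ww'\,d(\log(w/w'))^2\le2H^2(w-w').$$
Comparison with Brownian motion of drift $m$ gives the first bound, and the oscillation estimate gives the third. Dudley's bound gives $h\le C\int_0^\sigma\sqrt{\log(1+CH^2/y^2)}\,dy\le C\sqrt{\sigma H}$.

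(d) On a finite grid, put $G_i=mw_i+\Gamma(w_i)$. As in [14], replace the maximum by the smooth convex function $F(G)=\theta^{-1}\log\sum_ie^{\theta G_i}$. Let $\alpha=\sum_iw_i\partial_iF\in[0,1]$.

With respect to underlying independent standard normal variables, the gradient of $F$ has norm at most $\sigma\alpha$, and its mean has norm at most $\sigma\langle\alpha\rangle$. The Hermite expansion gives
$$\operatorname{Var}F\le\tfrac12\langle|\nabla F|^2\rangle+\tfrac12|\langle\nabla F\rangle|^2\le\tfrac12\sigma^2\big(\langle\alpha\rangle+\langle\alpha\rangle^2\big).$$

For the increments we use the sign argument behind Hu's correlation inequality for convex functions [15]. Let $G'$ be $G$ shifted in time by $t$, and let $E=\operatorname{Cov}(G,G')-\operatorname{Cov}(G,G)$. Let $(G,G^\lambda)$ be the Gaussian pair whose covariance interpolates linearly between those of $(G,G)$ and $(G,G')$. For $\Psi(\lambda)=\langle F(G)F(G^\lambda)\rangle$, integration by parts gives
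$$\Psi'=\sum_{ij}E_{ij}\langle\partial_iF(G)\,\partial_jF(G^\lambda)\rangle,\qquad
\Psi''=\big\langle\operatorname{tr}[F''(G)\,E\,F''(G^\lambda)\,E^{\mathsf T}]\big\rangle\ge0 .$$
For any fixed vector $y\ge0$ we have $-2y^{\mathsf T}Ey=\operatorname{Var}\sum_iy_i(G_i'-G_i)\le(\sum_iy_iw_i)^2d(t)^2$. Therefore
$$\langle(F(G')-F(G))^2\rangle=2[\Psi(0)-\Psi(1)]\le-2\Psi'(0)\le\langle\alpha\rangle d(t)^2 .$$
Refine the grid and let $\theta\to\infty$ fast enough. Then $F\to M(0)$ in $L^2$, and $\langle\alpha\rangle=\partial_m\langle F\rangle\to\chi$ by convexity.

(e) By the Cameron–Martin formula, the covariance is the derivative of $\langle M(t)\rangle$ under the shift $Y\to Y+\lambda K$. The maximizer is unique, so we may differentiate the maximizing term. ∎

## 3 Results

The variance is described by the function
$$\Phi(n)=\begin{cases}n+\min(n/\gamma,\;n^{4/3}),&\gamma>0,\\[2pt] n+n^{4/3}+\gamma^2n^2,&\gamma\le0.\end{cases}$$

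**Theorem.** *There are constants, including $n_0$, that depend only on $\kappa$ and $T$ and for which the following holds whenever $r\ge n_0$. Call a solution* principal *if, for all $n_0/r\le t\le T$,*
$$V_a(t)\asymp\Phi(rt)\qquad(a=1,2),$$
*and if also $\operatorname{Var}N(t)\asymp\Phi(rt)$ for almost every neuron whose mean count is at least $C\sqrt{\Phi(rt)}$.*

1. *A principal solution exists.*
2. *In a symmetric network every solution is principal.*
3. *In any network, a solution that is not principal has $V_a(t)\asymp(rt)^2$ for the same windows.*

For a principal solution, the regimes with $n\ge n_0$ are as follows.

| Range | Variance | Fano factor |
|---|---|---|
| $\Lambda<1$ and $n\ge\lvert\gamma\rvert^{-3}$ | $n/\gamma$ | $1/\gamma$ |
| $n\le\lvert\gamma\rvert^{-3}$ (all $n$ if $\Lambda=1$) | $n^{4/3}$ | $n^{1/3}$ |
| $\Lambda>1$ and $n\ge\lvert\gamma\rvert^{-3}$ | $\gamma^2n^2$ | $\gamma^2n$ |

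For the proof, put $\psi(t)=\sqrt{\Phi(rt)}$. Then $\psi(t)/\sqrt t$ is nondecreasing, $\psi(t)/t$ is nonincreasing, and $\sqrt n\le\psi\le C(\sqrt n+n)$. For $y\ge0$,
$$\gamma y^2+cy^3/n\le Cn\quad\Longrightarrow\quad y^2\le C'\Phi(n).\tag{6}$$

Let $\ell$ be the positive left eigenvector of the gain matrix, so that $\sum_a\ell_ak_{ab}P_b=\Lambda\ell_b$ and $\ell_1+\ell_2=1$. From now on $\sigma^2$, $d^2$ and $v$ denote $\ell$-weighted averages over the two populations, and $h=\max_ah_a$. By (3), the spectral measures of $Y_1$ and $Y_2$ agree within a factor $\kappa^2$. Hence $\sigma_a\asymp\sigma$, $d_a\asymp d$, $v_a\asymp v$ and, by Sudakov–Fernique, $h_a\asymp h$.

### Size of the input

**Lemma 3.** *Every solution has $\beta_a\asymp r$, $|\mu_a|\le Cr$, $c\sqrt r\le h\le Cr$ and $d(t)^2\le Cr^2t$. With $\zeta=1+\max_a\big[\,\overline{(\phi_a-m_+)^2}\,\big]^{1/2}$,*
$$|\Pr(m>0)-P_a|+|\overline{\chi_a}-P_a|\le C\zeta/r\le C'h/r .\tag{7}$$

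*Proof.* Let $\Sigma^2=\max_a(\beta_a^2+\sigma_a^2)$. Since $Z(t)\ge e^{-t}Z(0)$, we have $\langle(\Delta Z)^2\rangle\le2t\langle Z^2\rangle$. So (2) and (3) give $d_a(t)^2\le2t\Sigma^2$.

Also $\mu_a\le\overline{f_a}=\rho_ar$, so Lemma 2(a,c) gives $\overline{\langle Z^4\rangle}\le C\Sigma^4$. By Hölder's inequality and balance, $\overline{\langle Z^2\rangle}\le Cr^{2/3}\Sigma^{4/3}$. Hence $\Sigma^2\le Cr^2+Cr^{2/3}\Sigma^{4/3}$, and $\Sigma\le Cr$.

It follows that $f_a(m)\le1+m_++C\min(r,r^2/|m|)$, which is compatible with (2) only if $\mu_a\ge-Cr$. The external terms in (2) and (3) give the lower bounds on $\beta_a$ and $h$.

In units of $r$, replacing $f_a$ by $m_+$ changes both equations (2) by $O(\zeta/r)$. The parameters lie in a compact set on which $\partial_\mu\overline{m_+}\ge c$. So $(\log\beta_a^2)$ is a fixed point of the contraction in Lemma 1 up to $O(\zeta/r)$, and $(\mu_a,\beta_a)$ is within $O(\zeta/r)$ of the static solution. Finally, $\overline{\chi_a}-\Pr(m>0)=\overline{x(\phi_a-m_+)}/\beta_a$. ∎

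In particular, the density of $m$ is at most $C/r$ everywhere, and at least $c/r$ on any interval $|m|\le Cr$.

### Upper bounds

We first show that neurons near threshold limit the fluctuations on all short time scales.

**Lemma 4.** *Every solution has $d(t)\le C[\psi(t)+ht]$ for $0<t\le1$.*

*Proof.* Let $g(t)$ be either $\sqrt n+n$ or $\psi(t)+ht$. The number $A=\sup_{t\le1}d(t)/g(t)$ is finite by Lemma 3. Fix $t$ with $d=d(t)\ge Ag(t)/2$. Since $g(s)/\sqrt s$ is nondecreasing, $d(s)\le2d\sqrt{s/t}$ for $s\le t$. So the oscillation $O$ of $Y_a$ on $[0,t]$ satisfies $\|O\|_3\le Cd$.

The definition of $M$ gives $-tM(0)\le\Delta M\le O$. By stationarity, $\langle(\Delta M)_+\rangle=\langle(\Delta M)_-\rangle\le t\phi$. Using $\langle(\Delta M)_+^2\rangle\le\langle(\Delta M)_+\rangle^{1/2}\langle O^3\rangle^{1/2}$, we obtain
$$\langle(\Delta M)^2\rangle\le C[t(m_++h)]^{1/2}d^{3/2}+C[t(m_++h)]^2 .\tag{8}$$
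Moreover, $|\Delta Z-\Delta M|$ is at most 1 and has overall mean at most $4\rho_an$. Thus
$$\overline{\langle(\Delta Z-\Delta M)^2\rangle}\le C\min(1,n).\tag{9}$$

Take first $g=\sqrt n+n$. Equations (3), (8) and (9) give $d^2\le C(n+n^{1/2}d^{3/2}+n^2)$, so $A\le C$. Hence $d\le C(\sqrt n+n)$ at all times $t\le1$. With (9) and Lemma 2(d), this yields
$$\overline{\langle(\Delta Z)^2\rangle}\le\overline{\langle(\Delta M)^2\rangle}+Cn .$$

Now take $g=\psi+ht$, and suppose that $A$ exceeds a large constant. At the chosen $t$ we then have $ht\le2d/A$ and $d\le Cn$. By (8), there is a constant $\eta>0$ such that $\langle(\Delta M_a)^2\rangle\le d_a^2/2$ for $0\le m\le\eta d/t$. The difference $\chi_ad_a^2-\langle(\Delta M_a)^2\rangle$ is nonnegative for all $m$, by Lemma 2(d). Its population average is therefore at least
$$\frac{c\,d_a^2}{r}\int_0^{\eta d/t}\big(\chi_a-\tfrac12\big)dm\ \ge\ \frac{c\,d_a^2}{r}\Big(\frac{\eta d}{2t}-h\Big)\ \ge\ \frac{c'd^3}{n}.$$
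By (7), replacing $\overline{\chi_a}$ by $P_a$ costs at most $Chd^2/r\le2Cd^3/(An)$. For large $A$ we conclude that
$$\overline{\langle(\Delta Z_a)^2\rangle}\le P_ad_a^2-cd^3/n+Cn .$$
Summing (3) against $\ell$ gives $\gamma d^2+cd^3/n\le Cn$. By (6), $d\le C\psi(t)$, so again $A\le C$. ∎

Lemma 2(c) now applies with $H=C[\psi(1)+h]$. It remains to bound $h$.

**Lemma 5.** *Suppose $\psi(1)\le Ah$. Then, with constants that may depend on $A$, and for $t\le T$,*
$$\sigma\ge ch,\qquad\overline{\chi_a(1-\chi_a)}\ge ch/r,\qquad U_a(t):=\overline{1_{m<0}\operatorname{Var}N(t)}\ge ct^2h^3/r .$$

*Proof.* Here $H\le Ch$, so Lemma 2(c) gives the first bound. Since $\chi_a$ is nondecreasing,
$$\int_{-L}^L\chi_a(1-\chi_a)\ge(1-\chi_a(0))\int_{-L}^0\chi_a+\chi_a(0)\int_0^L(1-\chi_a)\ge h_a-H^2/L .$$
Taking $L$ to be a large multiple of $h$ gives the second.

For the third, choose $C_1$ with $\langle\sup_{[0,T]}|Y_a|\rangle\le C_1h$. A neuron with $-3C_1h<m<-2C_1h$ is silent in the window with probability at least $1/2$. Its mean count is at least $t\langle(m+Y_a)_+\rangle\ge cth$, so its variance is at least $ct^2h^2$. These neurons form a fraction at least $ch/r$ of the population. ∎

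**Lemma 6.** *There is a constant $\delta>0$ such that $h\le\delta r$ implies*
$$h\le C\psi(1).\tag{10}$$
*In a symmetric network, (10) holds for every solution.*

*Proof.* We may assume $h\ge\psi(1)$. Lemmas 2(a,d) and 5 give
$$\overline{\operatorname{Var}Z_a}\le(\overline{\chi_a}-ch/r)\,\sigma_a^2+Cr .\tag{11}$$

Suppose $h\le\delta r$. Since $\phi_a-m_+\le\min(h,Ch^2/|m|)$, we have $\zeta\le1+C\sqrt{h^3/r}\le1+C\sqrt\delta\,h$. For small $\delta$ and large $r$, (7) lets us replace $\overline{\chi_a}$ by $P_a$ in (11), at the cost of halving $c$. Summing (3) against $\ell$ gives $\gamma\sigma^2+c\sigma^3/r\le Cr$. So $h\le C\sigma\le C'\psi(1)$ by (6).

Now let the network be symmetric and $h>\delta r$. Then $\sigma\ge cr$, so (3) and (11) imply $\tilde\Lambda:=\sum_{b=1}^2k_b\overline{\chi_b}\ge1+c$. Couple $m$ and $m^*$ through the same $x$. Since $f_b\ge0$ and $|f_b-\phi_b|\le1$,
$$\overline{f_b\,m^*_+}\ge\overline{f_b\,m^*}\ge\mu^*\rho r+\beta^*(\beta\overline{\chi_b}-1).$$
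Cauchy–Schwarz, (2) and (5) then give
$$\beta\beta^*\ge k_0r^2+\sum_{b=1}^2k_b\overline{f_b\,m^*_+}\ge\gamma\beta^{*2}+\beta^*(\beta\tilde\Lambda-k).$$
Thus $\gamma\beta^*\le\beta(1-\tilde\Lambda)+k$, which forces $\gamma\le-c$. Hence $\psi(1)\ge cr\ge c'h$. ∎

Under (10), Lemma 4 and (4) give $d(t)^2+v(t)\le C\psi(t)^2$ for $t\le T$. Since $|N(t)-\mathcal I_tM|\le1+T$, Lemma 2(d) gives, for almost every neuron and $n\ge1$,
$$\operatorname{Var}N(t)\le2(d_a(t)^2+t^2\sigma_a^2)+C\le C'\psi(t)^2 .\tag{12}$$

### Lower bounds

The next two lemmas use the inequality $\operatorname{Var}X\ge2\operatorname{Cov}(X,\xi)-\operatorname{Var}\xi$, with $\xi$ a linear functional of the input.

**Lemma 7.** *Every solution has $h\ge c\gamma_-r$.*

*Proof.* Let $\xi$ be the part of $Y_a(0)$ with frequencies $|\omega|\le1$, and let $\nu_a$ be its variance. In this band, $1-e^{-s}\cos\omega s\le2(1-e^{-s})$. So Lemma 2(e) gives $\operatorname{Cov}(M(0),\xi)\ge\nu_a[1-2(1-\chi_a)]$.

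The variance of the part of $Z$ in the same band is therefore at least $\nu_a[1-4(1-\chi_a)]-2\sqrt{\nu_a}$. Average over $m>0$, use Lemma 2(b) and (7), and sum (3) against $\ell$. With $\nu=\sum_a\ell_a\nu_a$, we get
$$\nu\ge cr+(\Lambda-Ch/r)\nu-C\sqrt\nu .$$
Since $C\sqrt\nu\le cr+C'\nu/r$, it follows that $\gamma\ge-C''h/r$. ∎

**Lemma 8.** *Assume (10), and let $0<t,t_0\le T$. For $m>0$,*
$$\operatorname{Var}N(t)\ge v_a(t)-C\sqrt{v(t)}-R_a(m),$$
*where $R_a\ge0$ is nonincreasing and*
$$\int_0^\infty R_a\,dm\le C\,[v(t)+\psi(t_0)^2]\,\psi(t_0)/t_0 .$$

*Proof.* Take $\xi=\mathcal I_tY_a$, the fluctuating charge delivered in $(0,t]$. Shifting the window back by $s$ adds the charge in $(-s,0]$ and subtracts that in $(t-s,t]$. So $\xi$ and its shift have covariance at least $v_a(t)-2\min(v_a(s),v_a(t))$. Lemma 2(a,e) then gives
$$\operatorname{Cov}(N(t),\xi)\ge\chi_av_a(t)-2\big\langle e^{-D}\min(v_a(D),v_a(t))\big\rangle-C\sqrt{v(t)} .$$
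Put $s_j=2^{-j}t_0$. The first assertion follows with the nonincreasing function
$$R_a=Cv(t)\,[1-\chi_a+\Pr(D>t_0)]+C\sum_{j\ge0}\psi(s_j)^2\Pr(D>s_{j+1}).$$

If $D>s$, comparison of the maximizing term with $m+Y(0)$ shows that
$$m\le|Y(0)|+\sup_{s'>s}|Y(-s')-Y(0)|/s' .$$
Let $O_i$ be the oscillation of $Y$ on $[-is,-(i-1)s]$. The supremum is at most $(2/s)\sup_jj^{-1}\sum_{i\le j}O_i$. The $L^2$ maximal ergodic inequality bounds the norm of the last supremum by $2\|O_1\|_2\le C\psi(s)$. Hence
$$\int_0^\infty\Pr(D>s)\,dm\le C\psi(s)/s\qquad(s\le T).$$
The bound on $\int R_a$ now follows from $h\le C\psi(t_0)/t_0$ and $\psi(s_j)^3/s_j\le2^{-j/2}\psi(t_0)^3/t_0$. ∎

*Proof of parts 2 and 3.* We show that a solution satisfying (10) is principal. Let $n\ge1$ and $W=n+\gamma_-^3n^2$. Each of $\psi(t)$, $\gamma\psi(t)^2$ and $\psi(t)^3/n$ is at most $CW$. We also have
$$n+U_a(t)\ge cW .\tag{13}$$
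This is immediate if $\gamma_-^3r\le1$. Otherwise $\psi(1)\le C\gamma_-r\le C'h$ by Lemma 7, and Lemma 5 gives $U_a\ge c\gamma_-^3n^2$.

Suppose that $v(t)\le\psi(\eta t)^2$ for some $\eta<1$, and recall that $\psi(\eta t)\le\sqrt\eta\,\psi(t)$. Average Lemma 8, with $t_0=\eta t$, over $m>0$. By (7),
$$V_a(t)\ge P_av_a(t)+U_a(t)-C\sqrt\eta\,W .$$
Summing (4) against $\ell$ and using (13), we obtain
$$cW\le\gamma v(t)+C\sqrt\eta\,W\le C'\sqrt\eta\,W .$$
This is false when $\eta$ is a sufficiently small constant. For that $\eta$, $v(t)>\psi(\eta t)^2\ge\eta^2\psi(t)^2$. Hence $v(t)\asymp\psi(t)^2$.

Now apply Lemma 8 with $t_0=t$. Monotonicity gives $R_a(m)\le C\psi(t)^3/(tm)$. So $\operatorname{Var}N(t)\ge c\psi(t)^2$ whenever $m\ge C_2\psi(t)/t$ and $n\ge n_0$, for large enough constants $C_2$ and $n_0$. These neurons form a fraction at least $c$ of the population, because $\psi(t)/t\le Cr$. They include all neurons whose mean count exceeds a large multiple of $\psi(t)$, because $tf_a(m)\le tm_++C\psi(t)$. Together with (12), this shows that the solution is principal.

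Part 2 now follows from Lemma 6. A solution that violates (10) has $h>\max(\delta r,\psi(1))$. Lemma 5 then gives $V_a\ge cn^2$, while Lemmas 3 and 4 and (4) give $V_a\le Cn^2$. This proves part 3. ∎

### Existence

*Proof of part 1.* Consider first a neuron with a prescribed input of the form (3). Write $Y$ as the sum of a recurrent part and an independent Ornstein–Uhlenbeck process driven by the external white noise. By a *response* we mean a stationary joint law of input and spikes with two properties:

- $u\le1$ at all times, and $u$ jumps from 1 to 0 at each spike;
- the white noise after any time is independent of the collection formed by $m$, the whole recurrent input, and the noise and spikes before that time.

The bound $Z\le M+1$ gives tightness and uniform integrability. Spikes cannot merge in a limit, since $u$ must rise by 1 between them and the inputs converge locally uniformly. So the responses form a compact convex set, whose graph as a function of the input law is closed. The set is nonempty: start a neuron at $u=0$ and take a limit point of the time-averaged laws.

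In a response, $u$ never touches threshold without firing. Otherwise there would be rational times $t_1<t_2<t_3$ with $\max_{[t_2,t_3]}e^s[m+Y(s)]=e^{t_1}Z(t_1)$. The noise in $[t_1,t_2]$ adds to the left side a Gaussian variable independent of all the other terms, so this has probability zero.

Two responses $u,u'$ to the same input satisfy $|u-u'|\le1$, by Lemma 2(a). Just after $u$ fires we therefore have $u'\ge0=u$, and $u'$ fires no later than the next spike of $u$. The spike trains interlace and have the same rate. Thus $f(m)$ does not depend on the choice of response and, by closedness, is continuous in $m$ and the input law.

Now consider trial values $(\mu_a,Q_a,\mathcal C_a)_{a=1,2}$ for $\mu_a$, $\overline{f_a^2}$ and the averaged covariance function of $Z_a$, subject to
$$|\mu_a|\le A_2r,\quad Q_a\ge0,\quad S_a:=Q_a+\mathcal C_a(0)\le A_3r^2,\quad\mathcal C_a(0)-\mathcal C_a(t)\le S_a|t| .$$
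They form a convex set, compact under locally uniform convergence. Build an input from them using (2) and (3), with the sum in (2) multiplied by $\vartheta_1$ and the sum in (3) by $\vartheta_1\vartheta_2$, where
$$\vartheta_1=\min\Big(1,\frac{A_1r^2}{S_1+S_2}\Big),\qquad\vartheta_2=\min\Big(1,\frac{\eta r^2}{\mathcal C_1(0)+\mathcal C_2(0)}\Big).$$
Replace $(Q_a,\mathcal C_a)$ by the output statistics of any response. Replace $\mu_a$ by $\mu_a+\rho_ar-\overline{f_a}$, clipped to $[-A_2r,A_2r]$.

Choose $A_1$, $A_2$ and $A_3$ large, in this order. We then have a correspondence from a compact convex set to itself, with closed graph and nonempty convex values. Such a correspondence has a fixed point [16]. It remains to show that the cutoffs are inactive there.

At $\mu_a=A_2r$ the rate exceeds $\rho_ar$, and at $\mu_a=-A_2r$ it is smaller, by Lemma 2(c). So the fixed point has $\overline{f_a}=\rho_ar$. The Hölder argument of Lemma 3 is unaffected by the factors $\vartheta_i$ and gives $S_a\le Cr^2$, with $C$ independent of $A_1$. Hence $\vartheta_1=1$.

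The proofs of Lemmas 3–5 and of the first assertion of Lemma 6 remain valid when $\vartheta_2<1$. They use (3) only to bound input variances from above, to get $\sigma^2\ge cr$, and to compare the two populations. Since $\sigma^2\le C(\eta r^2+r)$, Lemma 2(c) gives $h\le\delta r$ for a small constant $\eta$. So (10) holds, and $\sigma\le C(r^{2/3}+\gamma_-r)$.

If $\vartheta_2<1$, then $\sigma^2\ge c\eta r^2$. For large $r$ this is impossible when $\gamma_-$ is below a small constant, so in that case we have a solution satisfying (10). If $\gamma_-$ is at least that constant, repeat the construction with $\vartheta_2\equiv1$. Then (10) is automatic, since $h\le Cr\le C'\psi(1)$. In both cases the solution is principal. ∎

## 4 Discussion

We have found that, at high rates, the self-consistent equations for a balanced network allow three variance–mean exponents. A principal solution has a bounded Fano factor below the critical gain, and a Fano factor proportional to the mean count above it. At the critical gain, the Fano factor grows as the cube root of the rate and, within the range of the theorem, of the window length.

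Why does the exponent 4/3 appear? The proof follows a simple picture. A neuron driven well above threshold converts charge into spikes almost without loss, so one pass through the network multiplies the input variance $v$ by $\Lambda$. A neuron with $|m|t\lesssim\sqrt v$ is silent part of the time and passes on only part of the variance. Since $m$ is spread over a range of order $r$, these neurons form a fraction of order $\sqrt v/n$. Adding the external noise gives
$$v\approx n+\big(\Lambda-c\sqrt v/n\big)\,v .$$
At $\Lambda=1$ this reads $v^{3/2}\sim n^2$. Both the static and the dynamic fluctuations retained in [1] are needed to obtain this balance. The gain need not be tuned exactly, since the 4/3 law extends up to counts of order $|1-\Lambda|^{-3}$.

The value 4/3 lies in the range reported in [2], but this is not evidence that cortex operates at $\Lambda=1$. Our limit requires many spikes per membrane time constant, well above usual cortical rates, and a refractory period would eventually cut off the growth of the variance. We have also left out the scatter of thresholds used in the numerical work of [1].

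Several questions remain open. We have not shown that $V_a/n^{4/3}$ converges at the critical gain, or that the solution we construct is unique, is stable or has decaying correlations. Nor do we know whether an asymmetric network can have a second solution, of the kind allowed by part 3 of the theorem. Such a network would have two states with the same mean rates and different variance–mean exponents.
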